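# Online Make-to-Order Supply Networks: Ratio 3 for Two Echelons, Θ(log n / log log n) for Any Larger Fixed Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the online make-to-order joint replenishment problem (JRP) to supply networks with $n$ shared resources arranged in $d$ echelons. Each demand has its own bill of operations, ending in a single final operation, and its delay penalties are revealed on arrival. Setups have fixed costs, take no time and are uncapacitated. Work in process can be stored at no charge.

For two echelons we give a deterministic 3-competitive algorithm. Thus the guarantee of Buchbinder, Kimbrel, Levi, Makarychev and Sviridenko for the JRP survives arbitrary sharing of components among products or customers. For deadlines the algorithm is 2-competitive, which is optimal among deterministic algorithms.

With three echelons no constant ratio is possible. For every fixed $d\ge 3$, we prove that the best competitive ratio over networks with $n$ resources is $\Theta(\log n/\log\log n)$, for both deterministic and randomized algorithms.

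## 1 Introduction

A make-to-order firm pays fixed costs at several stages: it sets up machines for components, runs assembly batches and dispatches trucks. Each stage would like to batch the demands differently. Two demands may share a component but not a customer, or a customer but not a plant. The firm must coordinate these stages without knowing future demand.

Buchbinder et al. [9] applied competitive analysis to the basic model of this kind, the joint replenishment problem, and suggested that their approach should extend to other inventory models. Later work carried it to trees, in which each resource feeds only one other. We ask what can be guaranteed when resources are shared arbitrarily, and we answer this up to constant factors for every fixed number of echelons.

**The supply network model.** There are $n$ resources, divided into $d$ echelons. Setting up resource $v$ costs $K_v$ and processes all the work that is ready for it. A demand names the resources it needs and the precedence constraints among them. Work on it can start only after it arrives, and it incurs delay penalties until its final operation is done. Different operations of a demand may take place in different periods. The objective is the sum of the setup and delay costs.

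The JRP is the case of two echelons with a single resource, of cost $K_0$, in the second. Storage makes no difference there, since an item setup can always be postponed to the next joint order. For the same reason, multi-level aggregation is the case in which the network is a tree directed toward its root. Once a resource feeds several others, storage lets one setup supply several later batches.

**Earlier work.** For a single resource the optimal deterministic ratio is 2 [11]. For the JRP, Buchbinder et al. [9] gave a 3-competitive algorithm. Bienkowski et al. [7] proved a deterministic lower bound of 2.754, and showed that the optimal deterministic ratio for deadlines is 2.

For trees of depth $d$, a sequence of papers [6, 8, 4, 13] led to the $2d$-competitive algorithm of Ahmadian et al. [1]. In particular, trees of fixed depth have constant ratios.

Azar and Touitou [5] obtained $O(\log n)$ ratios for a broad class of network design problems, in which each request must be satisfied by a single transmission. The superconstant lower bound for set cover with delay [2] concerns requests with alternative means of service, whereas our demands have no alternatives. Combined production and delivery is also a standard topic in scheduling [10]. We know of no earlier competitive analysis of the network model above.

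### 1.1 Our results and techniques

We prove the following bounds for the model defined in Section 2.

| Echelons | Deterministic upper bound | Lower bound |
|---|---|---|
| $2$, general delays | $3$ | $2.754$, deterministic [7] |
| $2$, deadlines | $2$ | $2$, deterministic [7] |
| fixed $d\ge3$ | $O(\log n/\log\log n)$ | $\Omega(\log n/\log\log n)$, randomized |
| unrestricted | $O(\log n)$ | $\Omega(\log n/\log\log n)$, randomized |

Our lower bound holds against an oblivious adversary. It uses only demands with a deadline and a chain of three operations.

The two-echelon algorithm builds on the *simulation step* of [9], which borrows against future delay penalties in order to buy items early. With shared components, one loan may be too small to buy anything. We therefore pool the loans in accounts, as is done for trees in [4, 13, 1]. The ratio 3 comes from letting the repayment of a loan drive the clock that triggers the next order.

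For the lower bound, observe that a delivery to a customer creates an unannounced opportunity. Work that is not ready at that moment will need a delivery of its own. The upstream stages therefore face, in effect, a JRP with hidden deadlines, although every actual deadline is known. Such non-clairvoyant instances are known to be hard [3, 12]. We nest $\Theta(\log n/\log\log n)$ of them so that the optimum pays for each customer only once.

The matching algorithm combines two known devices: the cost levels of Azar and Touitou [5], and the recursive budgets used for trees [8, 4, 13, 1]. The new observation is that recursive budgets work in any network, as long as the optimum uses each resource at essentially one time. We cut time into nested epochs and bound separately the resources that the optimum uses at several times within an epoch. Each pair of consecutive optimal setups of a resource causes this exception at only one level. This lets us space the levels by a growing factor, which saves the factor $\log\log n$.

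## 2 Preliminaries

The resources, their costs $K_v>0$ and their echelons in $\{1,\dots,d\}$ are known in advance. Time consists of periods $1,2,\dots$, and finitely many demands arrive. Demand $q$ arrives at the start of period $r_q$ and reveals the following data.

- A set $R_q$ of resources with a partial order $\prec_q$. If $u\prec_q v$, then $u$ lies in a lower echelon than $v$. Exactly one resource of $R_q$ lies in echelon $d$, and it follows all the others.
- Penalties $\Delta_{qs}\in[0,\infty]$ for $s\ge r_q$. The penalty $\Delta_{qs}$ is incurred if $q$ is not complete at the end of period $s$.

We assume $\sum_s\Delta_{qs}=\infty$, so that every demand must eventually be served. In the *deadline* case, every penalty is $0$ or $\infty$.

Operation $v\in R_q$ is performed in the first period $t\ge r_q$ such that $v$ is set up in period $t$ and all its predecessors are performed by period $t$. Until then, $q$ *lacks* $v$. A demand that has arrived and lacks some operation is *pending*.

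Our algorithms may call for setups several times within a period, and they update what each demand lacks after each call. The actual schedule takes the union of these calls. This can only reduce the cost and advance the operations.

**Units.** We regard each $\Delta_{qs}$ as a divisible supply of infinitesimal *units*, which belong to $q$ and have *period* $s$. The algorithms spend units continuously, breaking ties arbitrarily. Spent units play the role of the dual budgets in [9].

Fix an optimal offline schedule, and write OPT both for the schedule and for its cost. We say that OPT *pays* a unit of $\Delta_{qs}$ if it incurs that penalty. We use the following fact throughout.

> If OPT does not pay a unit of $\Delta_{qs}$, then it performs all operations of $q$ during $[r_q,s]$, at times that are nondecreasing along $\prec_q$.

## 3 The Online Algorithm for Two Echelons

Call the resources of the first echelon *components* and those of the second *finals*. Each demand needs an arbitrary set of components, followed by one final $j(q)$.

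A demand that lacks a component should use its delay to pay for that component. Once it has all its components, it should pay for its final. This rule alone sets up a final too often, because its demands may become ready one at a time. So before each setup of a final $j$, we borrow the next $K_j$ units of its unready demands and use them for components. As the borrowed units come due, they count toward the next setup of $j$.

### 3.1 Algorithm Description

Each component $i$ has an *account* and each final $j$ has a *clock*, all initially zero. A unit is *free*, *reserved* or *spent*, and is initially free.

To *deposit* a unit of $q$ is to add it to the account of some component $i$ that $q$ lacks. When the account reaches $K_i$, we empty it and set up $i$.

> **Two-echelon algorithm.** In period $t$, apply the following rules for as long as possible, giving priority to the first.
>
> 1. If a reserved unit of some demand $q$ has period $t$, spend it and advance the clock of $j(q)$. This applies even if $q$ is complete.
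> 2. If a pending demand $q$ has a free unit of period $t$, spend it. If $q$ lacks a component, deposit the unit. Otherwise, advance the clock of $j(q)$.
>
> As soon as the clock of a final $j$ reaches $K_j$, do the following.
>
> - Reset the clock, and make all reserved units of the demands of $j$ free again.
> - **Simulation step.** Among the pending demands of $j$ that lack a component, take a free unit of smallest period, reserve it and deposit it. Continue until $K_j$ units are reserved or no such demand remains.
> - Set up $j$.

Deposits are never withdrawn. A unit that becomes free again may be deposited again.

Every component setup performs an operation of some demand, so the total amount deposited is finite. Every full cycle of a clock either ends by completing a demand, or consists of $K_j$ units deposited in the preceding simulation step. Hence the total amount spent is finite. If $q$ is pending at the end of period $s$, then all of $\Delta_{qs}$ has been spent. It follows that every demand is completed with finite delay cost.

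### 3.2 Analysis

Let $P$ be the amount deposited by rule 2, and let $C$ be the total advance of all clocks. The amount spent is $P+C$. We bound the cost of the algorithm in these terms and then show that $P+C\le \mathrm{OPT}$.

**Lemma 3.1.** *The setup cost of the algorithm is at most $P+2C$, and its delay cost is at most $P+C$.*

*Proof.* Each setup of a final $j$ follows a clock advance of $K_j$, so the finals cost at most $C$. Its simulation step deposits at most $K_j$, so all deposits total at most $P+C$. These cover the component setups. Finally, every penalty incurred consists of spent units. ∎

**Lemma 3.2.** *If rule 2 spends a unit of $q$, then $r_q$ is later than the period of the most recent setup of $j(q)$, if there is one.*

*Proof.* Let $j=j(q)$, let $t$ be the period of the unit, and suppose that the claim fails. Then $q$ was pending at the most recent setup of $j$ and was not completed by it. So $q$ lacked a component throughout that simulation step, and the step reserved $K_j$ units.

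The unit now being spent was free throughout the step, so all the reserved units have period at most $t$. Rule 1 has priority, so they have all been spent. The clock of $j$ has therefore reached $K_j$ again and caused a later setup, a contradiction. ∎

**Lemma 3.3.** $P+C\le\mathrm{OPT}$.

*Proof.* The spent units that OPT pays total at most its delay cost. We charge the other spent units to its setups.

The setups of a resource $v$ by the algorithm divide the run into *cycles* of $v$. A cycle between setups in periods $t'$ and $t''$ has *span* $(t',t'']$. We take $t'=0$ for the first cycle and $t''=\infty$ for the last. A cycle is *covered* if OPT sets up $v$ within its span.

The spans of $v$ are disjoint, and its account or clock receives at most $K_v$ per cycle. So the amount received in all covered cycles is at most the setup cost of OPT. It suffices to show that each spent unit that OPT does not pay is received in some covered cycle.

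First, suppose that a unit of $q$ is deposited in period $p$, and that OPT completes $q$ by period $p$. Let $i$ be the receiving component. Since $q$ lacks $i$, the current cycle of $i$ began before period $r_q$. OPT sets up $i$ during $[r_q,p]$, so this cycle is covered. This handles the units deposited by rule 2.

Next, consider a unit of $q$ that advances the clock of $j(q)$ in a cycle with span $(t',t'']$. If this cycle is covered, we are done. Otherwise, OPT completes $q$ by period $t''$ without setting up $j(q)$ in the span, so it completes $q$ by period $t'$. In particular $r_q\le t'$, and by Lemma 3.2 the unit was spent by rule 1. It was therefore deposited in the simulation step that opened the cycle, in period $t'$. The previous paragraph applies with $p=t'$. ∎

The total cost is at most $2P+3C$. In the deadline case the delay cost is finite and hence zero, so the total is at most $P+2C$. We obtain the following.

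**Theorem 3.1.** *On every two-echelon network the algorithm is 3-competitive. For deadlines it is 2-competitive.*

## 4 The Online Algorithm for More Echelons

In a deeper network, every resource that we buy runs its own simulation step and pays for resources upstream of it. On a tree, repeated setups of a resource can be charged to these payments. In a network this can fail. An intermediate resource may be bought many times on behalf of different finals, while its own payments go to work that the optimum performs later.

We limit the damage by running the procedure for a bounded number of services. The demands that remain are then passed to a higher level, which has a larger budget.

### 4.1 Algorithm Description

Scale the costs so that $\min_v K_v=1$, and fix an integer $\beta\ge2$. There are *levels* $\ell=0,1,\dots$. Resource $v$ is *cheap* at level $\ell$ if $K_v\le\beta^\ell/n$.

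Each level keeps an account for each resource and divides the run into *epochs*. When an epoch ends, the accounts of that level are emptied and its next epoch begins. There is also one global clock.

A demand is *fresh* until the first service after its arrival. From then on it has a level, which never decreases. We append to each demand a dummy operation $\top$ that follows all its other operations. A demand lacks $\top$ exactly while it is pending. In this section units are either unspent or spent, and each is spent at most once.

> **Network algorithm.** In period $t$, while some pending demand $q$ has an unspent unit of period $t$, do the following.
>
> - If $q$ is fresh, spend the unit to advance the clock. When the clock reaches 1, run Service$(0)$.
> - Otherwise, run Service$(\ell)$, where $\ell$ is the level of $q$.
>
> **Service$(\ell)$.**
>
> 1. Reset the clock and end the epochs of all lower levels. Give level $\ell$ to every pending demand that is fresh or has a lower level. Let $A$ be the set of resources that are cheap at level $\ell$.
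> 2. Run Invest$(\top,\beta^\ell)$. Then run Invest$(v,K_v)$ once for each resource $v$ bought in this service, including those bought during these further calls.
> 3. Set up all resources in $A$.
> 4. If this is the $2\beta$-th level-$\ell$ service of the current level-$\ell$ epoch, end the epoch and raise all pending level-$\ell$ demands to level $\ell+1$. Such an epoch is called *full*.
>
> **Invest$(v,B)$.** A demand $q$ is *eligible* if it has level $\ell$, lacks $v$, and lacks some $u\prec_q v$ with $u\notin A$. Repeat the following until $B$ units are spent or no demand is eligible.
>
> - Spend an unspent unit of smallest period among the eligible demands, and add it to the level-$\ell$ account of such a resource $u$ for its demand. This is a *payment from $v$ to $u$*.
> - If the account reaches $K_u$, empty it and add $u$ to $A$. We say that $u$ is *bought*.

Every level-$\ell$ service involves a demand of level $\ell$, and a demand has level $\ell$ in at most $2\beta$ such services. A service at a level where all resources are cheap completes every pending demand. Hence there are finitely many services, the amount spent is finite, and every demand is completed with finite delay cost.

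### 4.2 Analysis

Give each level-$\ell$ service the *weight* $\beta^\ell$, and let $X$ be the total weight of all services. We first bound the cost of the algorithm by $X$, and then bound $X$ one epoch at a time.

**Lemma 4.1.** *In a level-$\ell$ epoch with $m$ services of level $\ell$, these services pay at most $m\beta^\ell$ to each echelon and at most $mK_v$ to each resource $v$. The total cost of the algorithm is at most $(2d+2)X$.*

*Proof.* Place $\top$ in echelon $d+1$. Let $M_e$ be the total of these payments that go from echelons above $e$ to echelons at most $e$. Then $M_d\le m\beta^\ell$. Payments go only to lower echelons, and within the epoch a resource pays out no more than it receives. Hence $M_{e-1}\le M_e$. Echelon $e$ receives at most $M_e$, which proves the first bound. A resource $v$ receives at most $K_v$ per service, since it receives nothing once it is in $A$.

Summing over epochs, all payments total at most $dX$, and they cover the bought resources. The cheap resources cost at most $X$. The delay cost is at most the amount spent, which is at most $dX$ in payments and at most 1 per service on the clock. ∎

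**Lemma 4.2.** *Suppose that Invest$(v,B)$ is run in a level-$\ell$ service. Let $q$ have level $\ell$ in that service and still lack $v$ after it. Then the call spends exactly $B$. Moreover, the period of each unit it spends is at most the period of any unit of $q$ left unspent by the service.*

*Proof.* Either $v\in A$ or $v=\top$. Since $q$ still lacks $v$, it must lack a predecessor of $v$ outside the final set $A$. So $q$ was eligible throughout the call, and both claims follow. ∎

We distinguish three kinds of services. A *clock service* is triggered by the clock. A level-$\ell$ service triggered by a demand $q$ is a *repeat* if $q$ had level $\ell$ in the preceding level-$\ell$ service. In that case both services lie in the same epoch, because the end of an epoch raises all pending demands of its level. Any other service is a *promotion service*. Let $X_{\rm rep}$ be the total weight of the repeats.

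**Lemma 4.3.** $X\le 2\,\mathrm{OPT}+2X_{\rm rep}$.

*Proof.* Consider a clock service in period $t$. Let $t'$ be the period of the preceding service, or 0 if there is none. The clock was filled by units of period at most $t$, belonging to demands that arrived in $(t',t]$. Either OPT pays all these units, or it makes a setup in $(t',t]$. In both cases it incurs cost at least 1. These charges are disjoint, so the clock services have total weight at most OPT.

A level-$\ell$ promotion service is triggered by a demand that was raised at the end of a full level-$(\ell-1)$ epoch, with no level-$\ell$ service since. Different promotion services correspond to different full epochs. The level-$(\ell-1)$ services of such an epoch weigh $2\beta\cdot\beta^{\ell-1}=2\beta^\ell$. So the promotion services have total weight at most $X/2$, and $X\le \mathrm{OPT}+X/2+X_{\rm rep}$. ∎

Now fix a level-$\ell$ epoch $E$. Let its level-$\ell$ services be $\sigma_1,\dots,\sigma_m$, in periods $s_1\le\dots\le s_m$, where $1\le m\le2\beta$. The *payments of $E$* are those made in these services.

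Let $s_0$ be the period in which the previous level-$\ell$ epoch ended, or 0 if there is none. At that point all pending demands had their levels raised above $\ell$, if they were not there already. Hence every demand that has level $\ell$ during $E$ satisfies $r_q>s_0$.

Call the interval $(s_{k-1},s_k]$ *block $k$* of $E$. A resource that is not cheap at level $\ell$ is

- *single* in $E$ if OPT sets it up in exactly one block, whose index we denote by $k(v)$;
- *split* in $E$ if OPT sets it up in at least two blocks.

Let $D(E)$ be the amount of the payments of $E$ whose units OPT pays. The next lemma is the heart of the analysis.

**Lemma 4.4.** *The repeats among $\sigma_1,\dots,\sigma_m$ have total weight at most*
$$D(E)+\sum_{v\text{ single}}2\min\{K_v,\beta^{\ell+1}\}+\sum_{v\text{ split}}2\beta K_v .$$

*Proof.* Call a payment of $E$ *due* if its unit has period at most $s_m$ and OPT does not pay that unit. OPT performs all operations of the corresponding demand in $(s_0,s_m]$. Cheap resources receive no payments, so the recipient of a due payment is single or split.

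A due payment to $u$, made in $\sigma_k$, is *firm* if $u$ is split, or if $u$ is single and $k\ge k(u)-1$. Let $\mathrm{in}(v)$ be the amount of firm payments to $v$. Let $\mathrm{out}(v)$ be the amount of payments of $E$ from $v$ that are firm or whose units OPT pays. Counting these payments by payer and by recipient gives
$$\mathrm{out}(\top)=D(E)+\sum_{v\ne\top}\bigl(\mathrm{in}(v)-\mathrm{out}(v)\bigr).\tag{4.1}$$

*The left side.* Suppose that $\sigma_{k+1}$ is a repeat. By Lemma 4.2, $\top$ paid $\beta^\ell$ in $\sigma_k$, using units of period at most $s_{k+1}$. Take one of these payments, to a resource $u$, whose unit OPT does not pay. It is due, and OPT sets up $u$ in $(s_0,s_{k+1}]$. If $u$ is single, then $k(u)\le k+1$. So the payment is firm. Therefore $\mathrm{out}(\top)$ is at least the weight of the repeats.

*The right side.* By Lemma 4.1, every resource has $\mathrm{in}(v)\le 2\beta K_v$ and $\mathrm{in}(v)\le2\beta^{\ell+1}$. A resource that is neither single nor split has $\mathrm{in}(v)=0$. It remains to prove that
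$$\mathrm{in}(v)\le 2K_v+\mathrm{out}(v)\qquad\text{for every single } v.\tag{4.2}$$

The purchases of $v$ in $\sigma_1,\dots,\sigma_m$ divide the payments to $v$ into cycles, each of amount at most $K_v$. Call a cycle *late* if it is opened by a purchase in some $\sigma_k$ with $k\ge k(v)$. Firm payments to $v$ occur only in services of index at least $k(v)-1$, and $v$ is bought at most once per service. So at most two cycles that are not late contain firm payments.

Consider a late cycle, opened in $\sigma_k$, that contains a firm payment. Let its unit belong to demand $q$. This payment is made in a service after $\sigma_k$, in which $q$ has level $\ell$ and lacks $v$. OPT performs operation $v$ of $q$ in block $k(v)$, so
$$r_q\le s_{k(v)}\le s_k .$$
Hence $q$ was already pending at $\sigma_k$, had level $\ell$ there, and lacked $v$ afterwards. By Lemma 4.2, $v$ paid out $K_v$ in $\sigma_k$, using units of period at most $s_m$.

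Take one of these payments whose unit OPT does not pay. It is due, it comes from some demand $q'$, and it goes to some $u\prec_{q'}v$. OPT performs operation $v$ of $q'$ in block $k(v)$, and it performs $u$ after $s_0$ and no later than $v$. If $u$ is single, then $k(u)\le k(v)\le k$. So this payment is firm.

Thus each late cycle that contains a firm payment contributes its own $K_v$ to $\mathrm{out}(v)$. This proves (4.2), and (4.1) gives the lemma. ∎

Split resources carry the large factor $2\beta$, but they are rare even when all levels are counted together.

**Lemma 4.5.** *The number of epochs, over all levels, in which $v$ is split is at most the number of setups of $v$ in OPT.*

*Proof.* If $v$ is split in a level-$\ell$ epoch $E$, then two consecutive setups of $v$ in OPT, in periods $\tau<\tau'$, lie in different blocks of $E$. So some level-$\ell$ service has its period in $[\tau,\tau')$. No service of a higher level does: such services end level-$\ell$ epochs, so their periods are at most $s_0<\tau$ or at least $s_m\ge\tau'$.

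The pair $(\tau,\tau')$ therefore determines $\ell$ as the highest level of a service in $[\tau,\tau')$. It also determines $E$, since the intervals $(s_0,s_m]$ of one level are disjoint. ∎

**Theorem 4.1.** *On a network with $n$ resources and $d$ echelons, the algorithm has competitive ratio at most*
$$4(d+1)\,(2\log_\beta n+2\beta+9).$$
*For $\beta=\max\{2,\lceil\sqrt{\log_2 n}\,\rceil\}$ this is $O(d\log n/\log\log n)$.*

*Proof.* Sum Lemma 4.4 over all epochs. Each unit is spent at most once, so the terms $D(E)$ total at most the delay cost of OPT. By Lemma 4.5, the split terms total at most $2\beta$ times its setup cost.

Charge each single term to a setup of $v$ by OPT in block $k(v)$. A setup is charged at most once per level, and only at levels with $\beta^\ell<nK_v$. The levels with $\beta^{\ell+1}\le K_v$ contribute a geometric sum of at most $4K_v$. The other levels satisfy $K_v/\beta<\beta^\ell<nK_v$. There are at most $\log_\beta n+2$ of them, and each contributes $2K_v$. Hence
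$$X_{\rm rep}\le(2\log_\beta n+2\beta+8)\,\mathrm{OPT}.$$
Lemmas 4.3 and 4.1 complete the proof. ∎

For very deep networks we can drop the recursion. What remains is essentially the level scheme of [5], compared here with an optimum that may store work.

**Theorem 4.2.** *There is a deterministic $O(\log n)$-competitive algorithm for any number of echelons.*

*Proof.* Take $\beta=2$ and run only Invest$(\top,2^\ell)$ in step 2. Payments now total at most $X$, so the cost is at most $4X$. Lemmas 4.2 and 4.3 are unchanged.

As in the proof of Lemma 4.4, the weight of the repeats of an epoch is at most $D(E)$ plus the amount of due payments. These go only to single or split resources, and each such $v$ receives at most $4\min\{K_v,2^\ell\}$. Summed over the levels with $2^\ell<nK_v$, a setup of $v$ in OPT is charged at most $4(\log_2n+3)K_v$. Hence $X_{\rm rep}=O(\log n)\,\mathrm{OPT}$. ∎

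## 5 Lower Bounds

We give a random three-echelon instance with deadlines. The middle resources can be thought of as plants, each running a JRP, and the finals as deliveries to customers who order from several plants.

**The network.** Let $k\ge2$ be even and let $N=k^2$. Take a complete $N$-ary tree of height $k$, which serves only to index the resources. Let $\lambda(x)$ be the number of leaves in the subtree of node $x$.

- Echelon 1 has a resource $a_y$ of cost $\lambda(y)/k$ for each non-root node $y$.
- Echelon 2 has a resource $b_x$ of cost $\lambda(x)/N$ for each internal node $x$.
- Echelon 3 has a resource $c_j$ of cost 1 for each leaf $j$.

The tree has at most $2N^k$ nodes, so there are at most $4k^{2k}$ resources.

**The demands.** Order the children of each internal node uniformly at random, independently for different nodes. Each node $x$ receives an interval $I(x)$ of periods.

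The interval of a leaf is a single period. The interval of an internal node consists of $k$ *rounds*. A round is one *release period*, followed by the intervals of the next $k$ children in the random order. The length of $I(x)$ depends only on the height of $x$.

In every release period of $x$, demands arrive for each child $y$ whose interval has not yet begun. There is one demand for each leaf $j$ in the subtree of $y$, with operations
$$a_y\prec b_x\prec c_j .$$
Its deadline is the last period of $I(x)$.

**Lemma 5.1.** *For every outcome, $\mathrm{OPT}\le3N^k$.*

*Proof.* In each release period of $x$, set up $b_x$, together with $a_y$ for the $k$ children $y$ of that round. Set up each $c_j$ once, in the period $I(j)$.

All demands that use $a_y$ have arrived by the release period of the round containing $y$, and they pass through $a_y$ and $b_x$ in that period. Each is then completed in its period $I(j)\subseteq I(x)$, so the schedule is feasible.

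The finals cost $N^k$. An internal node $x$ accounts for $\lambda(x)/k$ in echelon 1 and $k\lambda(x)/N=\lambda(x)/k$ in echelon 2. The values $\lambda(x)$ sum to $N^k$ at each of the $k$ heights of internal nodes, so these costs total $2N^k$. ∎

**Lemma 5.2.** *Every deterministic online algorithm has expected cost at least $kN^k/4$.*

*Proof.* We may assume that the algorithm meets all deadlines. Let $y$ be a child of $x$. The *last batch* of $y$ is the set of demands using $a_y$ that arrive in the round containing $y$. They arrive together and share their first two operations, so they pass through $b_x$ together. Call $y$ *missed* if this has not happened by the end of $I(y)$.

If $y$ is missed, then for each leaf $j$ in its subtree, $c_j$ must be set up after $I(y)$ ends and no later than the end of $I(x)$. For a fixed leaf $j$, these time ranges are disjoint as $y$ runs over the path from $j$ to the root. So the finals cost at least $\sum_{y\text{ missed}}\lambda(y)$.

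Fix an internal node $x$ and put $\mu=\lambda(x)/N$. Define three quantities:

- $A_x$ is the cost of the setups during $I(x)$ of the resources $a_y$, over the children $y$ of $x$;
- $B_x$ is the cost of the setups of $b_x$ during $I(x)$;
- $M_x$ is $\mu$ times the number of missed children of $x$.

The cost of the algorithm is at least $\sum_x(A_x+B_x+M_x)$.

Let $y_1,\dots,y_N$ be the children of $x$ in their random order. Call $y_p$ *guessed* if $a_{y_p}$ is set up in the round containing $y_p$, before $I(y_p)$ begins. If $y_p$ is neither missed nor guessed, then $b_x$ is set up during $I(y_p)$, at cost $\mu$. So if $G$ counts the guessed children among the first $N/2$, then
$$\mu N/2\le M_x+B_x+\mu G.\tag{5.1}$$

Fix $p\le N/2$. Condition on $y_1,\dots,y_{p-1}$ and on the orders at all other nodes. This determines the input before $I(y_p)$, and hence the actions of the algorithm up to that time. The child $y_p$ remains uniform among at least $N/2$ candidates.

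Let $S_r$ be the number of setups counted by $A_x$ in round $r$. If position $p$ belongs to round $r$, it follows that
$$\Pr[y_p\text{ is guessed}]\le 2\,\mathbb E[S_r]/N .$$
Each round has $k$ positions, and each of these setups costs $\mu/k$. Therefore
$$\mu\,\mathbb E[G]\le\frac{2\mu k}{N}\sum_r\mathbb E[S_r]=2\,\mathbb E[A_x].$$
Together with (5.1), this gives $\mathbb E[A_x+B_x+M_x]\ge\mu N/4=\lambda(x)/4$. Summing over the internal nodes proves the lemma. ∎

**Theorem 5.1.** *For every sufficiently large $n$ there is a three-echelon network with $n$ resources on which every randomized online algorithm has competitive ratio $\Omega(\log n/\log\log n)$ against an oblivious adversary. This holds even for demands with deadlines and chains of three operations, and even if an additive constant depending on the network is allowed.*

*Proof.* Take the largest even $k$ with $4k^{2k}\le n$, so that $k=\Omega(\log n/\log\log n)$, and pad the network with unused resources. Averaging Lemma 5.2 over the random choices of the algorithm gives a fixed instance on which its expected cost is at least $kN^k/4$. By Lemma 5.1, the ratio is at least $k/12$.

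To absorb an additive constant, concatenate many independent copies of the random instance. Lemma 5.2 applies to each copy conditionally on the earlier ones. ∎

A three-echelon instance is also a $d$-echelon instance for any $d\ge3$, with the lowest echelons unused. Theorems 4.1 and 5.1 therefore give the following.

**Theorem 5.2.** *For every fixed $d\ge3$, the optimal competitive ratio over $d$-echelon networks with $n$ resources is $\Theta(\log n/\log\log n)$. This holds for deterministic and for randomized algorithms, with deadlines or with general delay penalties.*
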